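# A Short Proof of the Phase Transition of Regularized PhaseMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase retrieval asks for a signal $x_0\in\mathbb R^n$ given the magnitudes of $m$ linear measurements. Regularized PhaseMax is a convex program for this task that combines an initial guess with a structure-promoting penalty. For Gaussian measurements, Salehi, Abbasi and Hassibi found its exact phase transition by analyzing an auxiliary optimization obtained from the convex Gaussian min-max theorem. We give a short, self-contained proof in which no auxiliary optimization is solved. Each side of the transition follows from one explicit test vector. The same method gives their order-optimal sufficient condition with its original constant. That condition needs an additional hypothesis, which holds for every norm penalty whenever exact recovery is possible, and we show that it is false without one.

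## 1 Introduction

Many instruments record the intensity of a linear measurement and lose its sign or phase. PhaseMax [2, 3] reconstructs a signal from such data by relaxing each magnitude equation to an inequality and maximizing the correlation with an initial guess. If the signal is sparse or otherwise structured, adding a convex penalty can bring the number of measurements below the ambient dimension.

Salehi, Abbasi and Hassibi [1] state two theorems about this regularized program. The first bounds its sample complexity by a multiple of the statistical dimension of a descent cone. The second locates the exact threshold through two scalar equations.

Their proof applies the convex Gaussian min-max theorem (CGMT) [4] after a truncation and passes to a uniform limit. It then linearizes the penalty, exchanges a minimum and a maximum in a nonconvex problem, and differentiates the limit. We show that none of these steps is needed.

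### 1.1 Summary of contributions

- We prove the precise phase transition, Theorem 2 of [1], for every absolutely homogeneous convex penalty. Descent directions are controlled by a function $\Phi(w)$ and dual certificates by a function $\Psi(u)$. Cauchy–Schwarz gives $\Phi(w)+\Psi(u)\ge0$. Hence one good $u$ rules out all descent directions, and one good $w$ rules out all certificates.
- We prove the sufficient condition, Theorem 1 of [1], after supplying a missing hypothesis. We obtain exact recovery, which is stronger than the vanishing error asserted there.
- The proofs use only Gaussian integration by parts, the Poincaré inequality, the law of large numbers and Lagrange multipliers. The one comparison inequality we need is proved in Section 5.1.

### 1.2 Prior work

To our knowledge, [1] contains the only earlier proof of the exact threshold with a general homogeneous penalty. Dhifallah, Thrampoulidis and Lu [5] treated the unregularized case, also by the CGMT. Hand and Voroninski [6] and Bahmani and Romberg [7] obtained order-wise guarantees for regularized programs, without sharp constants. The reduction to sign-aligned descent directions appears in [3, 6].

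Our comparison lemma is a form of Gordon's inequality [8], proved by interpolation as in Kahane [9]. Khaoulani [10] proved the version for expectations of Lipschitz functions by essentially the same computation. Proving failure by applying Gordon's inequality to the dual problem is an idea of Stojnic [11]. Distances to scaled subdifferentials are standard in linear inverse problems [12, 13, 14], and the Gaussian integral in Lemma 2 occurs in [1, 5, 15]. Our contribution is to pair the two sides and verify the threshold equations directly with two test vectors.

## 2 Preliminaries

### 2.1 Problem setup

We observe $y_i=|a_i^{\mathsf T}x_0|$ for $1\le i\le m$, where the $a_i$ are independent standard Gaussian vectors in $\mathbb R^n$. Regularized PhaseMax is the program

$$
\min_x\ L(x)=-x_{\rm init}^{\mathsf T}x+\lambda f(x)\qquad\text{subject to}\quad |a_i^{\mathsf T}x|\le y_i,\quad 1\le i\le m. \tag{1}
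$$

Here $\lambda\ge0$, and $f:\mathbb R^n\to\mathbb R$ is convex and even. The signal and the objective are deterministic and may depend on $n$. As in the proofs of [1], we rescale so that $\|x_0\|=1$. Put $P=x_0x_0^{\mathsf T}$ and $P^\perp=I-P$.

The program *succeeds* if $x_0$ is its unique minimizer. This is the notion of recovery in Section 2.1 of [1]. Limits are taken as $n\to\infty$, and limits of random variables are in probability. "With high probability" (w.h.p.) means with probability tending to one. Vector inequalities and positive parts are taken entrywise.

### 2.2 Background on convex analysis and Gaussian vectors

**Definition 1.** The *descent cone* $T$ is the closed conical hull of $\{z:L(x_0+z)\le L(x_0)\}$.

**Definition 2.** Write $\Pi_S$ for the projection onto a closed convex set $S$. The *statistical dimension* [13] of $T$ is $d=\mathbb E\|\Pi_T\tilde h\|^2$, where $\tilde h$ is standard Gaussian in $\mathbb R^n$.

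For $z\in T$ we have $v^{\mathsf T}z\le0$ for all $v\in\partial L(x_0)$, and $x^{\mathsf T}z\le\|z\|\,\|\Pi_Tx\|$ for all $x$. The maps $\Pi_S$ and $I-\Pi_S$ are monotone and 1-Lipschitz. The point $\Pi_Sx$ maximizes $v\mapsto(x-\Pi_Sx)^{\mathsf T}v$ over $S$. We also use three textbook facts.

- **Lagrange multipliers** [16, §28]. If $x_0$ minimizes the finite convex function $L$ on a polyhedron whose active constraints at $x_0$ are $Ax\le y$, then $-A^{\mathsf T}\mu\in\partial L(x_0)$ for some $\mu\ge0$.
- **Poincaré inequality** [17, §3.7]. For locally Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(\tilde h)\le\mathbb E\|\nabla\varphi(\tilde h)\|^2$.
- **Integration by parts** [18, §7.2]. Let $X,Y$ be independent centered Gaussian vectors with covariances $\Sigma^X,\Sigma^Y$, and let $Z_t=\sqrt t\,X+\sqrt{1-t}\,Y$. If $\Gamma$ is smooth with bounded first and second derivatives, then

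$$
\frac{d}{dt}\mathbb E\,\Gamma(Z_t)=\frac12\sum_{a,b}(\Sigma^X-\Sigma^Y)_{ab}\,\mathbb E\,\partial_{ab}\Gamma(Z_t). \tag{2}
$$

## 3 Main Results

We number the theorems as in [1]. Their proofs, in Section 5, are independent of each other.

### 3.1 Sufficient recovery condition

**Definition 3.** For $\delta>2$, let $R(\delta)$ be the positive solution $t$ of $t^2=\frac\delta\pi\big((1+t^2)\arctan t-t\big)$.

By (6) below, $R$ is a decreasing bijection from $(2,\infty)$ to $(0,\infty)$.

**Theorem 1** (Sufficient recovery condition). *Let $d\to\infty$ and $m/d\to\delta>2$, and fix $\tau>0$. Program (1) succeeds w.h.p. if either of the following holds for all $n$.*

*(a) We have $x_0\in T$ and*

$$
R(\delta)<\tau<\sup_{0\ne v\in\partial L(x_0)}\frac{\|Pv\|}{\|P^\perp v\|}.
$$

*(b) Some $v\in\partial L(x_0)$ satisfies $-x_0^{\mathsf T}v>\tau\|P^\perp v\|$, and $\delta>(1+\tau^{-2})R^{-1}(\tau)$.*

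Part (a) is Theorem 1 of [1], with its strict inequality read uniformly in $n$ and with the hypothesis $x_0\in T$ added. Without this hypothesis the statement is false (Examples 1 and 2 in Section 5.6).

For homogeneous $f$ the hypothesis costs nothing. Since $0$ is feasible, success requires $L(x_0)<0$, and then $L(2x_0)<L(x_0)$ gives $x_0\in T$. Part (b) retains the order-optimal bound $m=O(d)$ for general convex penalties.

### 3.2 Precise phase transition

Now let $f$ be absolutely homogeneous, so that $f(tx)=|t|f(x)$. Put $D=P^\perp\partial L(x_0)$ and $\ell=-L(x_0)$. As in [1], we treat $\ell$ as independent of $n$. The proof is unchanged if it only converges to a positive limit.

**Assumption 1.** For each $\beta\ge0$, the following limits exist and are finite:

$$
F(\beta)=\lim_n\Big(\beta-\mathbb E\Big[\tfrac{1}{\sqrt n}\tilde h^{\mathsf T}\,\Pi_D\big(\tfrac{\beta}{\sqrt n}\tilde h\big)\Big]\Big),\qquad
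G(\beta)=\lim_n\mathbb E\operatorname{dist}\big(\tfrac{\beta}{\sqrt n}\tilde h,D\big).
$$

Uniform convergence is assumed in [1], but we do not need it. The threshold is defined by the following system in the unknowns $\alpha_{\rm opt},\beta>0$, where $F=F(\beta)$ and $G=G(\beta)$:

$$
G^2-\beta F=\ell G\cot\theta,\qquad G\,(1-\theta\cot\theta)=\ell\theta,\qquad\text{with }\ \theta:=\frac{\pi F}{\alpha_{\rm opt}\beta}\in(0,\pi). \tag{3}
$$

Multiplying both equations by $\tan\theta$ gives system (13) of [1]. The range of $\theta$ excludes spurious branches of the tangent.

**Theorem 2** (Precise phase transition). *Let $f$ be absolutely homogeneous, let Assumption 1 hold, and let $m/n\to\alpha\in(0,\infty)$. If $L(x_0)\ge0$, program (1) never succeeds. If $L(x_0)<0$ and $(\alpha_{\rm opt},\beta)$ solves (3), then:*

1. *for $\alpha>\alpha_{\rm opt}$, w.h.p. $x_0$ is the unique minimizer of (1);*
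2. *for $\alpha<\alpha_{\rm opt}$, w.h.p. $x_0$ is not a minimizer of (1).*

**[Solving (3)]** The theorem shows that all solutions have the same $\alpha_{\rm opt}$. The existence of a solution is presupposed in [1]. We check it in Section 5.5 whenever $F\not\equiv0$. If $F\equiv0$, the equations of [1] do not involve $\alpha$ and define no threshold.

**[The critical value]** When $\alpha=\alpha_{\rm opt}$, either outcome can occur, since $m/n$ may approach its limit slowly from either side.

**[Exact recovery]** Part 2 concerns exact recovery. Under these hypotheses it cannot be strengthened to say that the error stays bounded away from zero (Example 3).

#### 3.2.1 Unstructured signal recovery

Take $\lambda=0$, $\|x_{\rm init}\|=1$ and $\rho=x_{\rm init}^{\mathsf T}x_0>0$. Then $\ell=\rho$, $F=\beta$ and $G^2=\beta^2+1-\rho^2$. Eliminating $G$ from (3) gives

$$
\frac{\pi}{\alpha_{\rm opt}}\cot\frac{\pi}{\alpha_{\rm opt}}=1-\rho^2,
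$$

which is the PhaseMax threshold of [5].

## 4 Conclusion and Future Directions

The threshold of regularized PhaseMax is certified by two vectors. One is the positive part of a shifted Gaussian vector, and the other is the residual of a projection onto the subdifferential. It would be interesting to find such a pair for complex measurements, or for an initial guess computed from the measurements themselves.

## 5 Appendix

### 5.1 Gaussian comparison

**Lemma 1.** *For each $n$, let $B\in\mathbb R^{l\times k}$, $g\in\mathbb R^l$ and $h\in\mathbb R^k$ be independent and standard Gaussian. Let $(w_i,\phi_i)_{i\in I}$ be a family of unit vectors $w_i\in\mathbb R^k$ and 1-Lipschitz functions $\phi_i:\mathbb R^l\to[0,\infty)$. If*

$$
\inf_i\,[\phi_i(g)-h^{\mathsf T}w_i]\to+\infty,
$$

*then w.h.p. $\phi_i(Bw_i)>0$ for all $i$. The functions may depend on a random vector independent of $(B,g,h)$.*

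*Proof.* Let $\gamma$ be an independent standard normal variable. Since $\gamma=O_P(1)$, it suffices to show, for fixed functions, that

$$
\inf_i\,[\phi_i(Bw_i)-\gamma]\quad\text{stochastically dominates}\quad\inf_i\,[\phi_i(g)-h^{\mathsf T}w_i]. \tag{4}
$$

Domination passes to almost sure limits, and the family is separable under locally uniform convergence. We may therefore take $I$ finite. After mollifying, we may also take each $\phi_i$ smooth with bounded second derivatives.

Put $X_i=(Bw_i,\gamma)$ and $Y_i=(g,h^{\mathsf T}w_i)$. Then

$$
\mathbb EX_iX_j^{\mathsf T}-\mathbb EY_iY_j^{\mathsf T}=(1-w_i^{\mathsf T}w_j)\operatorname{diag}(-I_l,1),
$$

which vanishes for $i=j$. Let $\chi:\mathbb R\to[0,1]$ be a smooth nondecreasing step function. Apply (2) to $\Gamma((x_i,s_i)_{i})=\prod_i\chi_i$, where $\chi_i=\chi(\phi_i(x_i)-s_i)$:

$$
\frac d{dt}\mathbb E\,\Gamma(Z_t)=\frac12\sum_{i\ne j}(1-w_i^{\mathsf T}w_j)\,\mathbb E\Big[(1-\nabla\phi_i^{\mathsf T}\nabla\phi_j)\,\chi_i'\chi_j'\prod_{p\ne i,j}\chi_p\Big].
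$$

Every factor is nonnegative, so $\mathbb E\Gamma(X)\ge\mathbb E\Gamma(Y)$. Letting $\chi$ increase to the indicator of a half-line $(a,\infty)$ proves (4). ∎

### 5.2 Two elementary lemmas

**Lemma 2.** *Let $\xi$ be standard normal, and let $\zeta$ be the absolute value of an independent standard normal. For $\theta\in(0,\pi)$, put $c=\cot\theta$ and $U=(\xi-c\zeta)_+$. Then*

$$
\mathbb E\,\xi U=\frac\theta\pi,\qquad \mathbb E\,\zeta U=\frac{1-c\theta}\pi,\qquad \psi(c):=\mathbb E\,U^2=\frac{(1+c^2)\theta-c}{\pi}. \tag{5}
$$

*Proof.* Write $(\xi,\zeta)=\varrho(\cos\varphi,\sin\varphi)$. The angle $\varphi$ is uniform on $(0,\pi)$ and independent of $\varrho$, and $\mathbb E\varrho^2=2$. We have $U=\varrho\sin(\theta-\varphi)/\sin\theta$ for $\varphi<\theta$, and $U=0$ otherwise. The first two formulas follow from

$$
2\int_0^\theta\cos\varphi\,\sin(\theta-\varphi)\,d\varphi=\theta\sin\theta,\qquad 2\int_0^\theta\sin\varphi\,\sin(\theta-\varphi)\,d\varphi=\sin\theta-\theta\cos\theta.
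$$

The third follows from $U^2=\xi U-c\zeta U$. ∎

The function $\psi$ decreases strictly from $1/2$ to $0$ on $[0,\infty)$, and Definition 3 says that

$$
R^{-1}(t)=1/\psi(1/t). \tag{6}
$$

Change the sign of each $a_i$ so that $a_i^{\mathsf T}x_0=y_i$. This does not affect (1). The resulting measurement matrix $A$ has $Ax_0=y>0$ almost surely. Its restriction $B$ to $x_0^\perp$ is standard Gaussian and independent of $y$.

From now on, $g\in\mathbb R^m$ and $\tilde h\in\mathbb R^n$ are independent standard Gaussian vectors, independent of $A$, and $h=P^\perp\tilde h$. Note that $\|h-\tilde h\|=O_P(1)$. Let $\mathcal W$ be the unit sphere of $x_0^\perp$.

**Lemma 3.** *Suppose that some $v\in\partial L(x_0)$ has $x_0^{\mathsf T}v<0$. If (1) does not succeed, there are $w\in\mathcal W$ and $c\in\mathbb R$ with $w-cx_0\in T$ and $Bw\le cy$.*

*Proof.* There is a feasible $x_0+z\ne x_0$ with $L(x_0+z)\le L(x_0)$. Thus $z\in T$ and $Az\le0$. The vector $z$ is not a positive multiple of $x_0$, because $Ax_0>0$. It is not a negative multiple, because $v^{\mathsf T}z\le0$. Divide it by $\|P^\perp z\|$. ∎

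### 5.3 Proof of Theorem 1

In both cases some subgradient $v$ satisfies $-x_0^{\mathsf T}v>\tau\|P^\perp v\|$. In case (a), this is because $x_0\in T$ forces $x_0^{\mathsf T}v\le0$. Put $K=1$ in case (a) and $K=1+\tau^{-2}$ in case (b). By (6), the hypothesis on $\delta$ reads $\delta\psi(1/\tau)>K$.

By Lemmas 1 and 3, it suffices to show that

$$
Q(w,c):=\|(g-cy)_+\|-h^{\mathsf T}w\to+\infty
$$

uniformly over $w\in\mathcal W$ and $c\in\mathbb R$ with $z=w-cx_0\in T$. For these pairs, $v^{\mathsf T}z\le0$ gives $c<1/\tau$. The Poincaré inequality gives $\|\Pi_Th\|\le\sqrt d+O_P(1)$.

Suppose first that $c>0$. Then $h^{\mathsf T}w\le\sqrt K\,\|\Pi_Th\|$. In case (a) this holds because $w=z+cx_0\in T$. In case (b) it holds because $h^{\mathsf T}w=h^{\mathsf T}z$ and $\|z\|^2\le K$. By the law of large numbers,

$$
Q\ge\|(g-y/\tau)_+\|-\sqrt K\,\|\Pi_Th\|\ge\sqrt d\,\Big(\sqrt{\delta\psi(1/\tau)}-\sqrt K-o_P(1)\Big).
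$$

Suppose next that $c\le0$. Then $\|(g-cy)_+\|^2\ge\sum_{g_i>0}g_i^2+c^2\sum_{g_i>0}y_i^2$, and each sum is $m/2+o_P(m)$. Since $h^{\mathsf T}w=h^{\mathsf T}z\le\sqrt{1+c^2}\,\|\Pi_Th\|$, we get

$$
Q\ge\sqrt{(1+c^2)\,d}\,\Big(\sqrt{\delta/2}-1-o_P(1)\Big).
$$

The error terms do not depend on $(w,c)$, and both bounds tend to $+\infty$. ∎

### 5.4 Proof of Theorem 2

If $L(x_0)\ge0$, the feasible point $0$ is at least as good as $x_0$. So assume $\ell>0$. The subgradient inequality at $0$ and at $2x_0$ gives $x_0^{\mathsf T}v=-\ell$ for every $v\in\partial L(x_0)$. Hence $\partial L(x_0)=-\ell x_0+D$.

**Step 1: the two sides.** Let $\mathcal U$ be the set of nonnegative unit vectors in $\mathbb R^m$, and let $\sigma(w)=\max_{v\in D}v^{\mathsf T}w$. For $w\in\mathcal W$ and $u\in\mathcal U$, define

$$
\begin{aligned}
c(w)&=-\sigma(w)/\ell,&\qquad \Phi(w)&=\|(g-c(w)y)_+\|-h^{\mathsf T}w,\\
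s(u)&=y^{\mathsf T}u/\ell,&\qquad \Psi(u)&=\operatorname{dist}(h,s(u)D)-g^{\mathsf T}u.
\end{aligned}
$$

*If $\inf\Phi\to+\infty$, then (1) succeeds w.h.p.* Indeed, suppose that it does not succeed, and take $(w,c)$ from Lemma 3. Since $v^{\mathsf T}(w-cx_0)\le0$ for every subgradient $v$, we have $c\le c(w)$. Thus $\|(Bw-c(w)y)_+\|=0$. By Lemma 1, w.h.p. no such $w$ exists.

*If $\inf\Psi\to+\infty$, then w.h.p. $x_0$ is not a minimizer.* Indeed, if it is one, there is $\mu\ge0$ with $-A^{\mathsf T}\mu\in-\ell x_0+D$. This means that $y^{\mathsf T}\mu=\ell$ and $-B^{\mathsf T}\mu\in D$. Thus $u=\mu/\|\mu\|$ satisfies $\operatorname{dist}(-B^{\mathsf T}u,s(u)D)=0$. By Lemma 1 applied to $-B^{\mathsf T}$, w.h.p. no such $u$ exists.

By Cauchy–Schwarz,

$$
\|(g-c(w)y)_+\|\ge g^{\mathsf T}u+s(u)\sigma(w),\qquad \operatorname{dist}(h,s(u)D)\ge h^{\mathsf T}w-s(u)\sigma(w).
$$

Adding these gives

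$$
\Phi(w)+\Psi(u)\ge0\qquad\text{for all }w\in\mathcal W,\ u\in\mathcal U. \tag{7}
$$

So success follows from a single $\hat u$ with $\Psi(\hat u)\to-\infty$. Failure follows from a single $\hat w$ with $\Phi(\hat w)\to-\infty$.

**Step 2: the test vectors.** Take $\beta,\theta,F,G$ from (3). The definition of $\theta$ gives $F>0$, and the second equation gives $G>0$. Put $c_*=\cot\theta$, $\kappa=\sqrt{\alpha/\alpha_{\rm opt}}$ and $\bar h=h/\sqrt n$. Define

$$
r=\beta\bar h-\Pi_D(\beta\bar h),\quad \hat w=\frac r{\|r\|},\qquad\qquad q=(g-c_*y)_+,\quad\hat u=\frac q{\|q\|}.
$$

The limits below show that both denominators are nonzero w.h.p.

As functions of $h$, the quantities $\|r\|$ and $\bar h^{\mathsf T}r$ have gradients of norm at most $\beta/\sqrt n$ and $(\|r\|+\beta\|\bar h\|)/\sqrt n$. Their means tend to $G$ and $F$ by Assumption 1, since replacing $\tilde h$ by $h$ changes them by $O(n^{-1/2})$. The Poincaré inequality therefore gives

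$$
\|r\|\to G,\qquad\bar h^{\mathsf T}r\to F,\qquad\sigma(r)=r^{\mathsf T}(\beta\bar h-r)\to\beta F-G^2. \tag{8}
$$

The first equation of (3) now says that $c(\hat w)\to c_*$.

The law of large numbers, Lemma 2 and (3) give

$$
\frac{g^{\mathsf T}q}n\to\frac{\alpha\theta}\pi=\frac{\kappa^2F}\beta,\qquad
\frac{y^{\mathsf T}q}n\to\frac{\alpha(1-c_*\theta)}\pi=\frac{\kappa^2F\ell}{\beta G},
$$

$$
\frac{\|q\|^2}n=\frac{g^{\mathsf T}q-c_*y^{\mathsf T}q}{n}\to\frac{\kappa^2F}{\beta}\Big(1-\frac{c_*\ell}G\Big)=\frac{\kappa^2F^2}{G^2}.
$$

Consequently,

$$
\frac{\|q\|}{\sqrt n}\to\frac{\kappa F}G,\qquad\frac{g^{\mathsf T}\hat u}{\sqrt n}\to\frac{\kappa G}\beta,\qquad\frac{s(\hat u)}{\sqrt n}\to\frac\kappa\beta. \tag{9}
$$

**Step 3: below the threshold.** Let $\kappa<1$. Replacing $c(\hat w)$ by $c_*$ changes $\Phi(\hat w)$ by at most $|c(\hat w)-c_*|\,\|y\|=o_P(\sqrt n)$. By (8) and (9),

$$
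\frac{\Phi(\hat w)}{\sqrt n}\to(\kappa-1)\frac FG<0.
$$

This proves part 2.

**Step 4: above the threshold.** Let $\kappa>1$. Additional measurements preserve success, so we may decrease $\alpha$ until $\eta:=\beta(1-1/\kappa)$ lies in $(0,2F)$. Since $\beta\bar h-r\in D$, (8) and (9) give

$$
\begin{aligned}
\frac{\Psi(\hat u)}{\sqrt n}&\le\Big\|\bar h-\frac{s(\hat u)}{\sqrt n}(\beta\bar h-r)\Big\|-\frac{g^{\mathsf T}\hat u}{\sqrt n}\\
&=\frac\kappa\beta\big(\|r-\eta\bar h\|-G\big)+o_P(1)\ \to\ \frac\kappa\beta\Big(\sqrt{G^2-2\eta F+\eta^2}-G\Big)<0.
\end{aligned}
$$

This proves part 1. ∎

### 5.5 Solvability of the threshold equations

This subsection and the next are not used in the proofs above.

**Proposition 1.** *Under Assumption 1, if $\ell>0$ and $F\not\equiv0$, then (3) has a solution.*

*Proof.* The limits (8) hold for every $\beta\ge0$. Since $I-\Pi_D$ is monotone and 1-Lipschitz, $F$ is nondecreasing and $F,G$ are continuous. Also $F(0)=0$, and $F\le G$ by Cauchy–Schwarz.

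Let $\beta_0$ be the largest zero of $F$. The function $1/\theta-\cot\theta$ increases from $0$ to $\infty$ on $(0,\pi)$. So for $\beta>\beta_0$, the second equation of (3) determines a continuous function $\theta(\beta)$. It remains to find a zero of

$$
\Delta(\beta)=G-\beta F/G-\ell\cot\theta
$$

and to set $\alpha_{\rm opt}=\pi F/(\beta\theta)$.

Let $\beta\downarrow\beta_0$. If $G(\beta_0)=0$, then $\theta\to\pi$ and $\Delta\to+\infty$. Otherwise $\Delta$ tends to $G-\ell\cot\theta=\pi G\psi(\cot\theta)/\theta>0$, evaluated at $\beta_0$.

For $\beta>\beta_0$ and $b\ge0$, passing to the limit in $\operatorname{dist}(b\bar h,D)\ge b\,\bar h^{\mathsf T}\hat w-\sigma(\hat w)$ gives

$$
G(b)\ge G(\beta)+(b-\beta)F(\beta)/G(\beta).
$$

Taking $b\to\infty$ shows that $G\to\infty$, so $\theta\to0$. Taking $b=0$ shows that $G-\beta F/G\le G(0)$. Hence $\Delta\to-\infty$ as $\beta\to\infty$, and the intermediate value theorem applies. ∎

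### 5.6 Why the qualifications are needed

Throughout this subsection, $x_0=e_1$.

**Example 1: the sign matters in Theorem 1.** Take $f=\|\cdot\|$, $\lambda=2$ and $x_{\rm init}=e_1$. Then $\partial L(x_0)=\{x_0\}$, so the supremum in Theorem 1(a) is infinite. But $L(x)\ge\|x\|$, so the minimizer is $0$ for every $m$.

**Example 2: correcting the sign is not enough.** Write $z=(z_1,z_2,z')$ and set

$$
p(z)=\max\{-z_1-z_2,\ z_1-z_2+n^{1/4}\|z'\|\},\qquad f(x)=\max_{\varepsilon=\pm1}\{2\varepsilon x_1+p(\varepsilon x-e_1)\}.
$$

The function $f$ is convex and even. Take $\lambda=1$ and $x_{\rm init}=2e_1$. Then $L(x_0+z)\ge p(z)$, with equality when $|z_1|+|z_2|+n^{1/4}\|z'\|\le1/3$. Every subgradient at $x_0$ has $v_2=-1$ and $|v_1|\le1$. So the supremum in Theorem 1(a) equals $1$, and it is attained at $v=(-1,-1,0)$, where $x_0^{\mathsf T}v<0$.

On unit vectors of $T=\{p\le0\}$, the largest value of $\|z'\|$ is $(\sqrt2+o(1))n^{-1/4}$, and the direction of $z'$ is free. Hence $d\sim2\sqrt n$. Take $m\sim12\sqrt n$, so that $\delta=6$. Since $6\psi(1)=3-6/\pi>1$, we have $R(6)<1$, and the hypothesis of Theorem 1 of [1] holds.

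On the other hand, $12\psi(1)<9/4$. By dominated convergence, we can fix $c\in(3/4,1)$ and $t\in(0,1/12)$ with

$$
12\,\mathbb E\operatorname{dist}^2\big(\xi-c\zeta,\,[-2\zeta/t,0]\big)<9/4.
$$

Let $A'$ consist of the last $n-2$ columns of $A$. Since $m=o(n)$, its $m$ singular values are $(1+o_P(1))\sqrt n$ [18, §4.6]. By the law of large numbers, w.h.p. there is therefore a vector $b$ with

$$
n^{1/4}\|b\|\le3/2,\qquad -2y/t\le Ae_2-cy+A'b\le0.
$$

The point $x_0+t(-c,1,b)$ is feasible, and its objective value is $-t(1-c)$. Since $L(x_0+z)\ge-z_1-z_2$, every minimizer lies at distance at least $t(1-c)/\sqrt2$ from $x_0$. Thus even approximate recovery fails.

The step of [1] that breaks down is the bound $(h^{\mathsf T}w)^2\le d\|w\|^2$ in its (32). The vector known to lie in $T$ is $w-cx_0$, and $w$ itself need not.

**Example 3: the error can vanish below the threshold.** Take $\lambda=1$, $x_{\rm init}=2e_1+e_2$ and the norm $f(x)=\max\{|x_1|,\,n\|P^\perp x\|\}$. Near $x_0$ we have $L(x)=-x_1-x_2$, so $\alpha_{\rm opt}>2$ by Section 3.2.1.

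Let $x=se_1+w$, with $w\perp e_1$, be feasible and satisfy $L(x)\le L(x_0)=-1$. The two terms in $f$ give $s+\|w\|\ge1$ and $\|w\|\le2s/(n-1)$. Feasibility gives

$$
\|y\|\ge\|Ax\|\ge s\Big(\|y\|-\frac{2\|B\|}{n-1}\Big).
$$

For any $\alpha>0$ we have $\|B\|=O_P(n)$ and $\|y\|\to\infty$. Hence $s\to1$ and $\|w\|\to0$ uniformly over such points. The error therefore tends to zero for every $\alpha>0$, although exact recovery fails w.h.p. for $\alpha<\alpha_{\rm opt}$.
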